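# SYNTHESIS OF BOOLEAN PROGRAMS WITH SPARSE JACOBIANS: THE DATA REQUIRED FOR LARGE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charney, Cohen and Rizk reconstruct a Boolean program on $n$ variables from discrete Jacobians, assuming that their union over all states has few ones in each row. We ask what is required when only each *individual* Jacobian is sparse, with at most $s$ ones per row. The states are chosen in advance and must work for every such program. It is shown that $O(s\,8^s\log n)+2^{O(s^2)}$ input-output pairs suffice. It is also shown that, for large $s$ and $n\ge 2^{2^{24s}}$, at least $8^{s-o(s)}\log n$ states are necessary, even if the whole Jacobian is supplied at each of them. The coefficient of $\log n$ is therefore $8^{s+o(s)}$, whereas earlier arguments place it between about $4^s$ and $16^s$. The base falls to 4 if the experiments are adaptive, or if the task is to find the graph of a network whose interactions have fixed signs. These results also determine, for large $n$, the exponential order of the smallest interpolating and hitting sets for Boolean functions of sensitivity $s$.

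## 1. INTRODUCTION

We consider programs $P$ made of $n$ simultaneous assignments $x_i'\leftarrow f_i(\mathbf x)$, where the $f_i$ are Boolean functions. An *I-O pair* is a state $\mathbf x$ together with its successor $\mathbf x'$. The graph $G$ of $P$ has an edge $j\to i$ when $x_j$ is essential for $f_i$. In a genetic network, the edge says that gene $j$ regulates gene $i$.

The discrete Jacobian $J(\mathbf x)$ of Shih and Dong [15] has a one in position $(i,j)$ when changing $x_j$ at the state $\mathbf x$ changes $f_i$. Charney, Cohen and Rizk [5] recover $G$ as the union of the Jacobians at a selected set of states. Their selection depends on the maximum in-degree $k$ of $G$.

A Jacobian, however, shows only the regulators that are active in one state. A gene may have many regulators and respond to few of them at a time. We say that $P$ has *local in-degree* at most $s$ if every row of every Jacobian contains at most $s$ ones. Our problem is: *How many states, chosen in advance, are needed to synthesize every program of local in-degree at most $s$?*

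The main contribution is the answer
$$8^{s+o(s)}\log n,$$
valid when $n$ is sufficiently large in terms of $s$ (Theorem 9.1). This many I-O pairs determine the program, and this many Jacobians are needed even to determine $G$. The corresponding figure for in-degree $k$ is $2^{k+o(k)}\log n$, so local in-degree $s$ costs about as much as in-degree $3s$. A second contribution is to show that adaptive experiments reduce the base from 8 to 4. For bounded in-degree, adaptivity does not change the base.

Section 2 compares the two notions of in-degree and Section 3 reviews earlier work. Section 4 fixes the notation. The upper bound is proved in Section 5. Section 6 constructs two programs that are hard to distinguish, and Section 7 derives the lower bound from them. The algorithm and the results are collected in Sections 8 and 9. Section 10 treats adaptive experiments and signed networks, and Section 11 discusses limitations.

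## 2. LOCAL AND GLOBAL IN-DEGREE

The number of ones in row $i$ of $J(\mathbf x)$ is known as the sensitivity of $f_i$ at $\mathbf x$. Its maximum over all states is the *sensitivity* of $f_i$. Thus $P$ has local in-degree at most $s$ exactly when each $f_i$ has sensitivity at most $s$.

**Example** (Wegener [17]). Let $u$ be a string of $2s-2$ variables, and let $|u|$ be its number of ones. To each string of weight $s-1$ assign a variable $y_u$ not among these. Put
$$W=\begin{cases}1&\text{if } |u|\ge s,\\ y_u&\text{if } |u|=s-1,\\ 0&\text{if } |u|\le s-2.\end{cases}$$
At weight $s-1$, only $y_u$ and half of the bits of $u$ can change $W$. At weights $s$ and $s-2$, at most $s$ bits can do so, and at other weights none can. So $W$ has sensitivity at most $s$, although it can have more than $\binom{2s-2}{s-1}$ essential variables.

The in-degree may therefore be exponential in $s$. Any method whose cost is exponential in the in-degree then has a cost doubly exponential in $s$.

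## 3. RELATED WORK

A set of states is *$t$-universal* if it shows every pattern on every $t$ variables. The argument of [5, Proposition 7.1] shows that the union of the Jacobians at $\Psi$ gives $G$, for all programs of in-degree at most $k$, exactly when $\Psi$ is $(k-1)$-universal. For large $n$, the smallest $t$-universal set has size between $\Omega(2^t\log n)$ and $O(t2^t\log n)$; see [3].

Akutsu, Miyano and Kuhara [1] identify networks of bounded in-degree from logarithmically many random I-O pairs. Damaschke [6] and Bshouty and Costa [3] study chosen inputs for a function of $k$ essential variables. In that setting $O(k2^k\log n)$ non-adaptive queries suffice, and deterministic algorithms need $\Omega(2^k\log n)$ queries even with adaptivity.

The closest work is that of Gopalan, Nisan, Servedio, Talwar and Wigderson [8]. They say that a set *interpolates* a class of functions if it distinguishes any two members, and *hits* the class if no nonzero member vanishes on it. They show that random sets of size $n^{O(s)}$ do both for sensitivity $s$. Hatami and Tal [9] construct pseudorandom generators for the same class.

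Combining the argument of [8] with Simon's bound [16] on the number of essential variables gives interpolating sets of size $O(s\,16^s\log n)+2^{O(s^2)}$. In the other direction, a threshold function of $2s$ variables can be altered at one middle-layer point without exceeding sensitivity $s$ (compare [11]). An interpolating set must therefore be $2s$-universal, and has size $\Omega(4^s\log n)$. Similarly, a hitting set must be $s$-universal. We know of no earlier improvement of the bases 4 and 16 for interpolation, or of the base 2 in the lower bound for hitting.

Our lower bound borrows several devices.

- Selecting variables by a nearly balanced address comes from Wegener's example.
- Comparing duplicated variables block by block is adapted from Rubinstein [14] and from Ben-David, Hatami and Tal [2].
- Lemma 6.1 builds a sparse partition [7, 10] by random ball carving [4].
- Lemma 7.1 is a form of the pinning, or correlation rounding, argument [12, 13].

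The forms needed here are proved in full.

## 4. FORMAL DESCRIPTION

Write $x^j$ for the state $x$ with bit $j$ changed, and call it a *neighbor* of $x$. Hamming distance is denoted by $\operatorname{dist}$, the uniform probability on states by $\mu$, and the binary logarithm by $\log$. All implied constants are absolute.

Let $\mathcal F(n,s)$ be the set of functions of $n\ge2$ variables with sensitivity at most $s$, where $s\ge1$. We use two published facts.

**Fact 4.1** ([16]; see also [8, Lemma 18]). *If $S$ is a nonempty set of states and each point of $S$ has at most $t$ neighbors outside $S$, then $\mu(S)\ge2^{-t}$.*

**Fact 4.2** ([8, Corollary 12]). *At most $2^{(v+1)^{2t}}$ functions of $v$ given variables have sensitivity at most $t$.*

For distinct $f,g\in\mathcal F(n,s)$, call $\{x:f(x)\ne g(x)\}$ a *disagreement set*. Its indicator function has sensitivity at most $2s$, so the set has measure at least $4^{-s}$.

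We define three numbers. Each is the least size of a set of states $\Psi$ that has the stated property for all programs of local in-degree at most $s$.

- $\mathfrak P(n,s)$: the I-O pairs at $\Psi$ determine the program.
- $\mathfrak U(n,s)$: the union of the Jacobians at $\Psi$ shows all edges of $G$.
- $\mathfrak J(n,s)$: the I-O pairs at $\Psi$ and at all neighbors of its states determine $G$, by any method.

The data in the last definition include the Jacobians at $\Psi$.

**Proposition 4.3.** $\mathfrak J(n,s)\le\mathfrak U(n,s)\le\mathfrak P(n,s)$.

*Proof.* The first inequality is immediate. A set determines all programs exactly when it meets every disagreement set. If $j\to i$ is an edge, the states whose Jacobians show it form the disagreement set of $f_i(x)$ and $f_i(x^j)$. This gives the second inequality. $\square$

The next lemma is Simon's argument [16], taken relative to a second function.

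**Lemma 4.4.** *Let $f\in\mathcal F(n,s)$ and let $h$ be any Boolean function. At most $2s\,4^s\mu(f\neq h)$ variables are essential for $f$ but not for $h$. In particular, $f$ has at most $2s\,4^s$ essential variables.*

*Proof.* For such a variable $x_j$, the set $S_j=\{x:f(x)\ne f(x^j)\}$ has measure at least $4^{-s}$. It is a union of pairs $\{x,x^j\}$, and $f\ne h$ at exactly one point of each pair. Hence $S_j\cap\{f\ne h\}$ has measure at least $4^{-s}/2$. No state lies in more than $s$ of the sets $S_j$, which gives the bound. For the last statement take $h=0$. $\square$

## 5. A SUFFICIENT NUMBER OF I-O PAIRS

A disagreement set can have measure $4^{-s}$, and it can depend on nearly $4^s$ variables. The bound $16^s$ comes from allowing both extremes at once. We show that they cannot occur together.

**Proposition 5.1.** *The indicator function of a disagreement set $A$ has at most $2s\,8^s\mu(A)$ essential variables.*

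*Proof.* Let $A=\{f\ne g\}$ and let $x_j$ be essential for its indicator. Choose $a\in A$ with $a^j\notin A$. One of the two functions, call it $h$, satisfies $h(a^j)\ne h(a)$. Put
$$E_j=\{x:\ f(x)=f(a),\ \ g(x)=g(a),\ \ h(x^j)=h(a^j)\}.$$
This set contains $a$ and is contained in $A$. It is defined by three functions of sensitivity at most $s$, so each of its points has at most $3s$ neighbors outside it. By Fact 4.1, $\mu(E_j)\ge8^{-s}$.

At every point of $E_j$, changing bit $j$ changes $f$ or $g$. Thus no point lies in more than $2s$ of these sets, and $\sum_j\mu(E_j)\le2s\,\mu(A)$. $\square$

**Proposition 5.2.** *Let $D=2s\,8^s$ and $m=\lceil D(\ln n+(D+1)^{4s}+2)\rceil$. With probability at least $5/6$, a list of $m$ independent uniform states meets every disagreement set. Hence*
$$\mathfrak P(n,s)\le 2s\,8^s\ln n+2^{O(s^2)}.$$

*Proof.* A disagreement set with no essential variable is the whole space, and is met. Otherwise it has $v$ essential variables with $1\le v\le D$. By Fact 4.2 there are at most $n^v2^{(D+1)^{4s}}$ such sets. By Proposition 5.1 each is missed with probability at most $e^{-mv/D}$. The total probability of failure is at most $\sum_{v\ge1}e^{-2v}<1/6$. $\square$

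## 6. TWO PROGRAMS THAT ARE HARD TO DISTINGUISH

We now construct a function of sensitivity about $\kappa$ whose input contains an address of $2\kappa+1$ bits. The addresses are divided into small cells, and each cell has its own auxiliary variables. The function vanishes whenever the variables of the current cell hold copies of the current address. Section 7 will show that any small set of states contains such copies by coincidence.

Throughout, $\kappa$ is sufficiently large and
$$w=2\kappa+1,\qquad r=\lceil w^{0.9}\rceil,\qquad L=\lceil w^{0.05}\rceil .$$
An *address* is a point of $\{0,1\}^w$.

**Lemma 6.1.** *There is a map $\zeta:\{0,1\}^w\to\{0,1\}^w$ such that $\operatorname{dist}(u,\zeta(u))\le r$ for all $u$, and $\zeta$ takes at most $T=O(w^{0.9})$ values on each ball of radius 2.*

*Proof.* Take an infinite sequence of independent uniform addresses. Let $\zeta(u)$ be its first term within distance $r$ of $u$; almost surely this exists for all $u$.

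Fix $u$ and $d\in\{1,2\}$. For a set $I$ of $d$ coordinates, let $u^I$ be $u$ with those coordinates changed. A term *serves* $I$ if it is within distance $r$ of $u^I$. Keep only the terms within distance $r+d$ of $u$. They are independent and uniform in that ball, and they include every term that serves some $I$. If one of the first $t$ kept terms serves $I$, then $\zeta(u^I)$ is among those $t$ terms.

Let $S$ be the set of coordinates where a kept term differs from $u$. Given its size, $S$ is uniformly distributed. If $|S|\le r-2$, the term serves every $I$. Otherwise it serves at least every $I\subseteq S$.

Now fix $p$ pairwise disjoint sets of size $d$. The probability that a kept term serves none of them is at most the probability $\theta$ that a uniform $(r-1)$-set contains none of them. To bound $\theta$, form a random set by including each coordinate independently with probability $q=w^{-0.1}/4$. By Markov's inequality its size is at most $r-1$ with probability at least $1/2$. Therefore
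$$\theta/2\le(1-q^d)^p\le e^{-pq^d}.$$
Consequently, the probability that for some $u$ the first $t$ kept terms leave $p$ disjoint $d$-sets unserved is at most
$$2^w\,w^{dp}\,2^t\,e^{-tpq^d}.\tag{1}$$

For $d=1$ take $p=t=\lceil w^{0.6}\rceil$, so that $tpq\ge w^{1.1}/4$. For $d=2$ take $p=\lceil w^{0.3}\rceil$ and $t=\lceil16w^{0.9}\rceil$, so that $tpq^2\ge w$. In both cases the factor before the exponential in (1) is $2^{w+o(w)}$, so (1) tends to zero. Fix a sequence for which neither failure occurs.

The case $d=1$ shows that $\zeta$ takes $O(w^{0.6})$ values on the neighbors of any address. For $d=2$, the served pairs account for $O(w^{0.9})$ values. The unserved pairs form a graph with no matching of size $p$, so they are covered by fewer than $2p$ coordinates $j$. The corresponding addresses are neighbors of the points $u^j$, and account for $O(w^{0.3}\cdot w^{0.6})$ further values. $\square$

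The values $z$ of $\zeta$ will be called *centers*, and the sets $\Gamma_z=\zeta^{-1}(z)$ *cells*. A cell has at most $(w+1)^r$ points.

Divide the $w$ coordinates into $\lceil w/L\rceil$ *blocks* of size at most $L$. Give each center $z$ two *registers*. A register is a pair $(y,y')$ of strings of $w$ new variables each. Its *reading* $\rho\in\{0,1\}^w$ is defined block by block:

- on a block where $y$ and $y'$ agree, $\rho$ equals $y$;
- on any other block, $\rho$ equals $z$.

The register *silences* an address $u$ if
$$\operatorname{dist}(u,\rho)+\operatorname{dist}(\rho,\Gamma_z)\le1 .$$
The set it silences is thus the ball of radius 1 about $\rho$ if $\rho\in\Gamma_z$. It is the single point $\rho$ if $\rho$ is at distance 1 from $\Gamma_z$, and it is empty otherwise.

Let $Y$ denote all the register variables, and let $\Lambda=\{u:|u|\in\{\kappa,\kappa+1\}\}$. Define
$$F(u,Y)=1\quad\Longleftrightarrow\quad u\in\Lambda\ \text{ and no register silences } u .$$

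**Proposition 6.2.** *The function $F$ is not identically zero, and its sensitivity is at most $\kappa+O(\kappa^{0.95})$.*

*Proof.* If $u\in\Lambda$ and every register holds two copies of the complement of $u$, then $F=1$. For the sensitivity there are three cases.

*Case 1: $u\notin\Lambda$.* Register bits have no effect, and $u$ has at most $\kappa+2$ neighbors in $\Lambda$.

*Case 2: $u\in\Lambda$ and $F=0$.* The address has $\kappa+1$ neighbors in $\Lambda$. Fix a register that silences $u$, with center $z$ and reading $\rho$. A register bit can change $F$ only if it belongs to this register and changes its reading.

In a block where $y\ne y'$, such a bit must make $y$ and $y'$ agree, and at most two bits do so. In a block where $y=y'=z$, no single bit changes the reading. There remain the blocks where $y=y'\ne z$. There are at most $r+1$ of them, because $\operatorname{dist}(\rho,z)\le r+1$. The sensitivity is therefore at most
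$$\kappa+1+2\lceil w/L\rceil+2L(r+1).$$

*Case 3: $F=1$.* Exactly $\kappa$ neighbors of $u$ lie outside $\Lambda$. A register that silences a neighbor of $u$ belongs to a cell meeting the ball of radius 2 about $u$, so there are at most $2T$ such registers. Each silences a point or a ball of radius 1 that does not contain $u$, and hence silences at most two neighbors of $u$. At most $\kappa+4T$ address bits therefore change $F$.

Suppose next that changing a register bit makes $F$ zero. The cell of that register is within distance 1 of $u$, which leaves at most $2T$ registers. Its reading changes from $\rho$ to some $\rho'$ with $\operatorname{dist}(\rho',u)\le1$, and the change is confined to one block $B$. We have $\rho\ne u$, since otherwise the register would already silence $u$. Let $\Delta$ be the set of coordinates where $\rho$ and $u$ differ.

If $|\Delta|\ge2$, then $B$ contains all but at most one element of $\Delta$, and so contains one of its first two elements. If $|\Delta|=1$, then $B$ contains $\Delta$, for otherwise $\rho'$ would differ from $u$ both on $\Delta$ and inside $B$. Thus there are at most two possible blocks, containing at most $4L$ bits of the register. The sensitivity in this case is at most $\kappa+4T+8TL$.

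All three bounds are $\kappa+O(\kappa^{0.95})$. $\square$

Now take $\ell$ further variables $b$, where $0\le\ell\le\kappa$. Fix $\beta\in\{0,1\}^\ell$ of weight $\lfloor\ell/2\rfloor$, and put
$$f=F(u,Y),\qquad g=F(u,Y)\wedge[\,b\ne\beta\,].\tag{2}$$
When $b=\beta$, only bits of $b$ can change $g$. When $b\ne\beta$, at most one bit of $b$ can do so. Hence $f$ and $g$ both have sensitivity at most $\kappa+O(\kappa^{0.95})$. They differ exactly where $b=\beta$ and $F=1$.

Call a pattern $(u,b)$ *critical* if $\operatorname{dist}(b,\beta)\le1$ and $\kappa-1\le|u|\le\kappa+2$.

**Lemma 6.3.** *Consider a state whose pattern $(u,b)$ is not critical, or in which both registers of $\zeta(u)$ hold $(u,u)$. Then $f=g$ at this state and at all its neighbors.*

*Proof.* If the pattern is not critical, then at each of these states either $b\ne\beta$ or the address lies outside $\Lambda$.

In the other case, both registers read $u$, which belongs to their cell. Each of them silences the ball of radius 1 about $u$. Changing one variable keeps the address in this ball and leaves at least one of the two registers intact, so $F=0$. $\square$

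## 7. THE NUMBER OF REQUIRED JACOBIANS

Given a set of states $\Psi$, we must decide which of the $n$ variables play the roles of $u$, $b$ and $Y$. We first choose $u$ and $b$ so that no nearly balanced pattern occurs too often. The restriction to balanced patterns is needed because $\Psi$ might consist of states with few ones. This is the reason for the layers $\Lambda$ and for the choice of $\beta$.

**Lemma 7.1.** *Let $\Psi$ be a nonempty set of states, and suppose that $N\ge8$ and $\log n\ge256^N$. There is a set $C\subseteq\{1,\dots,n\}$ with $|C|\ge n^{3/4}$ and the following property. Draw $j_1,\dots,j_N$ independently and uniformly from $C$. With probability at least $3/4$, every $\pi\in\{0,1\}^N$ with $\bigl||\pi|-N/2\bigr|\le4$ equals $(\psi_{j_1},\dots,\psi_{j_N})$ for at most $2^{9-N}|\Psi|$ states $\psi\in\Psi$.*

*Proof.* Given a nonempty set $C$, regard each $\psi\in\Psi$ as the random bit $\psi_j$, with $j$ uniform in $C$. Let $V(C)\in[0,1/4]$ be the average of the variances of these bits. Put $\lambda=256^{-N}$, and choose $C$ to minimize
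$$V(C)+\lambda\log(n/|C|).$$
Comparison with $\{1,\dots,n\}$ gives $\log(n/|C|)\le256^N/4$, so $|C|\ge n^{3/4}$.

Let $\phi\in\Psi$ be nonconstant on $C$. Split $C$ in two according to the value of $\phi_j$, and average over the two parts in proportion to their sizes. The variance of $\psi$ decreases by
$$\operatorname{Cov}(\psi,\phi)^2/\operatorname{Var}(\phi)\ge4\operatorname{Cov}(\psi,\phi)^2,$$
while the logarithm increases by at most 1. By minimality, the average over $\psi$ of $4\operatorname{Cov}(\psi,\phi)^2$ is at most $\lambda$. This also holds trivially when $\phi$ is constant on $C$. By the Cauchy–Schwarz inequality, the average of $|\operatorname{Cov}(\psi,\phi)|$ over all ordered pairs is at most $16^{-N}/2$.

Let $X_\pi$ be the fraction of $\Psi$ that shows the pattern $\pi$. Its variance is the average over $\psi,\phi$ of
$$\prod_{t=1}^N\Pr[\psi_j=\phi_j=\pi_t]\;-\;\prod_{t=1}^N\Pr[\psi_j=\pi_t]\Pr[\phi_j=\pi_t].$$
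Corresponding factors lie in $[0,1]$ and differ by $\operatorname{Cov}(\psi,\phi)$. Hence $\operatorname{Var}X_\pi\le N16^{-N}/2$. By Chebyshev's inequality, the probability that some $X_\pi$ exceeds its mean by more than $2^{-N}$ is at most $N2^{-N}/2\le1/4$.

Finally, a pattern as in the statement has at least $N/2-4$ zeroes and at least $N/2-4$ ones. The mean of $X_\pi$ is then at most
$$\max_{0\le p\le1}\bigl(p(1-p)\bigr)^{N/2-4}=2^{8-N}.\qquad\square$$

**Proposition 7.2.** *Let $\kappa$ be sufficiently large, $0\le\ell\le\kappa$, $N=w+\ell$ and $\log n\ge256^N$. Suppose that*
$$|\Psi|\le2^{N-12}(w+1)^{-r-1}\log n.\tag{3}$$
*Then the variables of the functions (2) can be identified with distinct variables among $x_1,\dots,x_n$ so that $f=g$ on $\Psi$ and on all neighbors of its states.*

*Proof.* We may assume that $\Psi$ is nonempty. The functions (2) involve at most $K=N+4w2^w$ variables. Draw $j_1,\dots,j_N$ as in Lemma 7.1. Use the first $w$ for the address and the others for $b$. Each state of $\Psi$ then has a pattern $(u,b)$.

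For a center $z$ and a coordinate $i\le w$, define $R_{z,i}\subseteq\Psi$ as follows. A state belongs to $R_{z,i}$ if, after the $i$th bit of its address is set to a suitable value, its pattern is critical and its address lies in $\Gamma_z$. Since both values of that bit are allowed, *$R_{z,i}$ does not depend on the draw $j_i$.*

The states of $R_{z,i}$ show at most $2(\ell+1)(w+1)^r$ patterns. In each of them, $|u|$ is within $5/2$ of $w/2$ and $|b|$ is within $3/2$ of $\ell/2$. By Lemma 7.1 and (3), with probability at least $3/4$,
$$|R_{z,i}|\le2(w+1)^{r+1}\,2^{9-N}|\Psi|\le\tfrac14\log n\qquad\text{for all } z,i.\tag{4}$$

Call $j\in C$ a *$(z,i)$-copy* if $\psi_j=\psi_{j_i}$ for every $\psi\in R_{z,i}$. Fix $z$ and $i$, and condition on all draws except $j_i$. This determines $R_{z,i}$. If its size is at most $\frac14\log n$, the values taken on it divide $C$ into at most $n^{1/4}$ classes. The draw $j_i$ falls in a class with fewer than $K$ members with probability at most
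$$Kn^{1/4}/|C|\le Kn^{-1/2}.$$

There are at most $w2^w$ pairs $(z,i)$, and two draws coincide with probability at most $N^2n^{-3/4}$. Since $\log n\ge256^N$,
$$\tfrac14+w2^wKn^{-1/2}+N^2n^{-3/4}<1 .$$
So there is a choice of distinct $j_1,\dots,j_N$ for which every pair $(z,i)$ has at least $K$ copies.

The two registers of $z$ contain four variables in coordinate $i$. Identify them with four $(z,i)$-copies that have not yet been used. This is always possible, since at most $K$ variables are used in all.

Let $\psi\in\Psi$ have a critical pattern $(u,b)$, and put $z=\zeta(u)$. Then $\psi\in R_{z,i}$ for every $i$, so both registers of $z$ hold $(u,u)$ at $\psi$. Lemma 6.3 therefore applies to every state of $\Psi$. $\square$

## 8. THE PROPOSED ALGORITHM

Proposition 5.2 gives the following procedure.

**Algorithm 1**

1. Draw the list $\Psi$ of Proposition 5.2.
2. Compute the Jacobian at each state of $\Psi$, and read $G$ from their union, as in [5].
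3. For each node $i$, search the functions of sensitivity at most $s$ in the predecessors of $i$. Return the one that agrees with the I-O pairs at $\Psi$.

With probability at least $5/6$, the list drawn in step 1 is correct for all programs of local in-degree at most $s$ simultaneously. Step 2 is justified by the proof of Proposition 4.3, and takes $O(n^2|\Psi|)$ operations. By Lemma 4.4, the number of candidates for each node in step 3 is bounded in terms of $s$ alone. For fixed $s$, the running time is $O_s(n^2\log n)$.

The Jacobians serve only to make the search fast. With unlimited computation, the I-O pairs at $\Psi$ alone determine $P$.

## 9. RESULTS

**Theorem 9.1.** *There are constants $c$ and $s_0$ such that, for $s\ge s_0$ and $\log n\ge2^{24s}$,*
$$8^{\,s-cs^{0.95}}\log n\;\le\;\mathfrak J(n,s)\;\le\;\mathfrak U(n,s)\;\le\;\mathfrak P(n,s)\;\le\;2s\,8^s\ln n+2^{cs^2}.$$
*The last three inequalities hold for all $s\ge1$ and $n\ge2$.*

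*Proof.* Those three inequalities are Propositions 4.3 and 5.2.

For the first, choose $\kappa=s-O(s^{0.95})$ with $\kappa<s$ so that the functions (2) have sensitivity at most $s$, and take $\ell=\kappa$. Then $N=3\kappa+1\le3s$, so $\log n\ge256^N$. The right side of (3) is
$$2^{3\kappa-O(\kappa^{0.9}\log\kappa)}\log n=8^{\,s-O(s^{0.95})}\log n.$$

Let $\Psi$ satisfy (3), and place $f$ and $g$ by Proposition 7.2. Consider the two programs with $f_1=f$ and $f_1=g$, all other functions being zero. They have the same I-O pairs at $\Psi$ and at its neighbors. Their graphs differ, because the variables $b$ are essential for $g$ and not for $f$. $\square$

A Jacobian is computed from $n+1$ I-O pairs. The theorem shows that, for fixed $s\ge s_0$ and large $n$, supplying it in place of a single pair reduces the number of states needed by a factor of at most $2^{O(s^{0.95})}$.

In the language of [8], $\mathfrak P(n,s)$ is the size of the smallest set interpolating $\mathcal F(n,s)$. The same construction gives the order of the smallest hitting set, whose size we denote by $\mathfrak H(n,s)$.

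**Corollary 9.2.** *For $s\ge s_0$ and $\log n\ge2^{24s}$,*
$$4^{\,s-O(s^{0.95})}\log n\;\le\;\mathfrak H(n,s)\;\le\;2s\,4^s\ln n+2^{O(s^2)}.$$

*Proof.* For the lower bound take $\ell=0$ in Proposition 7.2. Then $N=2\kappa+1$, $g=0$ and $f\neq0$.

For the upper bound, Lemma 4.4 with $h=0$ shows that $f\in\mathcal F(n,s)$ has at most $2s\,4^s\mu(f=1)$ essential variables. Repeat the proof of Proposition 5.2 with $D=2s\,4^s$. $\square$

## 10. EXTENSION TO ADAPTIVE EXPERIMENTS AND SIGNED NETWORKS

In Section 7 the two programs were placed after all the states had been fixed. We now let the experimenter work in rounds, choosing each round after seeing the earlier outputs.

**Proposition 10.1.** *A deterministic procedure with $2s+1$ rounds identifies every program of local in-degree at most $s$ from $O(s^24^s\log n)+2^{O(s^2)}$ I-O pairs. For $n\ge2s$, every deterministic adaptive procedure needs at least $\binom{2s-2}{s-1}\log(n-2s+2)$ pairs in the worst case.*

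*Proof.* Before round $t$, for $t=0,\dots,2s$, the procedure holds functions $h_i\in\mathcal F(n,s)$ with $\mu(f_i\ne h_i)\le2^{-t}$. Initially $h_i=0$. Let
$$\mathcal C_i=\{f\in\mathcal F(n,s):\mu(f\ne h_i)\le2^{-t}\}.$$
By Lemma 4.4, a member of $\mathcal C_i$ depends only on the essential variables of $h_i$, of which there are at most $2s\,4^s$, and on at most $2s\,4^s2^{-t}$ others. Fact 4.2 gives
$$\ln|\mathcal C_i|\le2s\,4^s2^{-t}\ln(n+1)+2^{O(s^2)}.$$

Consider all pairs of functions that lie in a common $\mathcal C_i$ and differ on a set of measure greater than $2^{-t-1}$. By the union bound, some set of at most
$$1+2^{t+1}\ln\bigl(n\max_i|\mathcal C_i|^2\bigr)=O(s\,4^s\log n)+2^{O(s^2)}$$
states distinguishes all these pairs. Query the first such set in a fixed order, and replace each $h_i$ by a member of $\mathcal C_i$ that agrees with the outputs. Since $f_i\in\mathcal C_i$, we now have $\mu(f_i\ne h_i)\le2^{-t-1}$. After the last round this is less than $4^{-s}$, so $h_i=f_i$.

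For the lower bound, let $f_1$ be the function $W$ of Section 2 and let the other functions be zero. Each $y_u$ may be any of the $n-2s+2$ variables outside the address, with repetitions allowed. Different choices give different functions, and each I-O pair reveals only one bit. $\square$

Call a program *signed* if each $f_i$ is nondecreasing or nonincreasing in each variable, so that every edge is an activation or an inhibition. For these programs the criterion of [5] carries over exactly, with $k$ replaced by $2s-1$.

**Proposition 10.2.** *Let $s\ge2$ and $n\ge2s-1$. The union of the Jacobians at $\Psi$ gives $G$, for every signed program of local in-degree at most $s$, if and only if $\Psi$ is $(2s-2)$-universal.*

*Proof.* Let $j\to i$ be an edge. After complementing variables, we may assume that $f_i$ is nondecreasing. Choose $x$ with $f_i(x)=1$ and $f_i(x^j)=0$.

A minimal true point below $x$ is sensitive at each of its ones. It therefore has at most $s$ ones, and $j$ is among them. Likewise, a maximal false point above $x^j$ has at most $s$ zeroes, including $j$. Any state agreeing with $x$ in the other positions just named shows the edge. There are at most $2s-2$ such positions, so $\Psi$ contains such a state.

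Conversely, suppose that $\Psi$ misses a pattern $\alpha$ on a string $u$ of $2s-2$ variables. After complementing variables, assume that $|\alpha|=s-1$. Take a variable $x_j$ outside $u$, and let $f_1$ be the function $W$ with $y_\alpha=x_j$ and every other $y_u$ replaced by 0. This function is nondecreasing and has sensitivity at most $s$. The edge $j\to1$ appears only in Jacobians at states with $u=\alpha$. $\square$

Table 1 compares these results. It gives the coefficient of $\log n$ for large $n$, up to factors subexponential in $k$ or $s$.

| Class | Task | Coefficient |
|---|---|---|
| In-degree $k$ | Find $P$, with or without adaptivity [3, 6] | $2^k$ |
| Local in-degree $s$ | Find $P$ from I-O pairs chosen in advance | $8^s$ |
| Local in-degree $s$ | Find $G$ from Jacobians chosen in advance | $8^s$ |
| Local in-degree $s$ | Find $P$ from I-O pairs chosen adaptively | $4^s$ |
| Signed, local in-degree $s$ | Find $G$ as a union of Jacobians | $4^s$ |

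TABLE 1. Number of states required, divided by $\log n$

## 11. FINAL REMARKS

The factor 3 in the exponent has the same origin in both bounds. A variable that matters to the difference between two programs is witnessed by three function values: the two programs at one state, and one of them at a neighboring state. Each value can be sensitive in $s$ directions. Proposition 5.1 says that nothing worse can happen, and the functions (2) show that nearly all $3s$ directions can be used.

The result concerns the coefficient of $\log n$. The lower bound assumes that $s$ is large and that $n$ is doubly exponential in $s$, and the upper bound has an additive term $2^{O(s^2)}$. We have not determined the answer for smaller networks, and the theorem should not be read as an estimate for a laboratory experiment. We have also not removed the factor $2^{O(s^{0.95})}$ between the two coefficients.

Finally, one round of experiments has base 8 and $2s+1$ rounds have base 4. The base for two rounds, or for any other fixed number greater than one, remains open.
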